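# RANDOM SEARCH ON THE WHOLE SPACE: HOW FAST MAY MATYAS' THRESHOLD VANISH?

Claude

*Autonomous unpublished manuscript*

> Matyas' random search adds a Gaussian step to the current point and moves only if the objective drops by a fixed amount $\epsilon'$. We replace $\epsilon'$ by a prescribed sequence $\epsilon_k\downarrow0$ and ask when the method reaches the essential infimum of every Borel function on $R^n$. With Gaussian or Cauchy steps it does so if and only if $\sum\epsilon_k/(k\ln k)=\infty$. For a step law with log-normal tail the condition is $\sum\epsilon_k/(k\sqrt{\ln k})=\infty$, and for suitably growing cubes it is $\sum\epsilon_k/k=\infty$. Within a class of symmetric laws that contains the usual ones, no fixed law improves on the second condition and no adaptive rule improves on the third. We also find worst-case step counts for a constant threshold. On the line, a deterministic sequence of steps minimizes every continuous function with no threshold at all.

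Solis and Wets [1] reduced the global convergence of random search to two hypotheses. The first, $(H1)$, says that an improvement is never refused. The second, $(H2)$, says that no set of positive volume is missed forever. Their review singles out one method that does not fit this scheme, the original method of Matyas [2]. It works on all of $R^n$, centers a Gaussian sample at the current point, and refuses improvements smaller than a fixed $\epsilon'$. It therefore guarantees accuracy $\epsilon'$ only.

The threshold has a purpose. Without it the iterates may follow a gentle slope to infinity and take the sampling distribution with them, so that $(H2)$ fails. To reach the infimum itself, however, the threshold must tend to zero. How fast may it do so? And which step distribution lets it vanish fastest?

In this note we answer the first question for every positive, radially nonincreasing step density, and the second within a large class of symmetric laws. We prove two lemmas, apply them to fixed and to variable distributions, and then derive rates of convergence.

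We consider the following problem:

**P** *Given a Borel function $f:R^n\to R$, drive its value down to the essential infimum $\alpha=\inf\{t: v[f<t]>0\}$, where $v$ is Lebesgue measure.*

**Threshold algorithm.** Numbers $\epsilon_0\ge\epsilon_1\ge\dots\ge0$ are given in advance.

*Step 0.* Pick $x^0\in R^n$ and set $k=0$.

*Step 1.* Draw a step $\eta^k$ from a law $\nu_k$ and put $\xi^k=x^k+\eta^k$.

*Step 2.* If $f(\xi^k)<f(x^k)-\epsilon_k$, *move* to $x^{k+1}=\xi^k$. Otherwise keep $x^{k+1}=x^k$. Increase $k$ by one and go to Step 1.

Matyas uses a weak inequality in Step 2; for positive thresholds this changes nothing below. Except in the discussion of rates, we assume $\epsilon_k\to0$.

The method is *globally convergent* if $\lim f(x^k)\le\alpha$ with probability 1 for every Borel $f$ and every $x^0$. We say that it *fails* if, for each $\beta>0$, there are a starting point and a bounded $C^\infty$ function with a unique minimizer and minimum $-1$ such that

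$$P[f(x^k)\ge0\text{ for all }k]\ge1-\beta .$$

The main results are summarized below. In each row the method is globally convergent if the series diverges and fails if it converges. The last column concerns a constant threshold $\epsilon'$. There $N$ is the worst-case number of steps needed to reach accuracy $\epsilon'$ when $0\le f\le1$, as defined before the Rate Theorem.

| Steps | Series | Order of $\ln N$ |
|---|---|---|
| Standard Gaussian | $\sum\epsilon_k/(k\ln k)$ | $4^{1/\epsilon'}$ |
| Density proportional to $\exp(-(\ln^+\lvert z\rvert)^2)$ | $\sum\epsilon_k/(k\sqrt{\ln k})$ | $1/\epsilon'^2$ |
| Uniform on cubes of side $2(k+1)^\gamma$, $0<\gamma<1/n$ | $\sum\epsilon_k/k$ | $1/\epsilon'$ |

These series arise by condensation. For nondecreasing integers $t_i\to\infty$,

$$\sum_i\epsilon_{t_i}=\sum_k(\epsilon_k-\epsilon_{k+1})\,\#\{i:t_i\le k\}.\tag{1}$$

Let $\psi(k)$ be $\ln\ln k$, $\sqrt{\ln k}$ or $\ln k$, and sum by parts. If $\liminf\psi(t_i)/i>0$, then convergence of $\sum\epsilon_k\psi'(k)$ implies convergence of (1). If $\limsup\psi(t_i)/i<\infty$, then divergence of the first series implies divergence of (1). We write $a\asymp b$ when $a/b$ eventually lies between two positive constants.

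**Return to the optimality region.** A run that avoids the optimality region must keep moving, and each move costs it a threshold. To make this precise, let the steps be independent. Suppose that there are integers $k_0<k_1<\cdots$, positive radii with $r_{i+1}\ge2r_i$, and an integer $c\ge0$ such that:

$(A1)$ $\ \sum_iP[\max_{k<k_{i+1}}|\eta^k|>r_{i+c}]<\infty$.

$(A2)$ *For $k_i\le k<k_{i+1}$, the law $\nu_k$ has density at least $p_i$ on $\{|z|\le r_i\}$, and $(k_{i+1}-k_i)p_i/i\to\infty$.*

We call the steps $k_i\le k<k_{i+1}$ the $i$th *epoch*.

LEMMA (RETURN). *Assume $(A1)$ and $(A2)$. Fix $x^0$, $\beta>0$, and a bounded Borel set $A$ with $v(A)>0$. For every sufficiently large $j$ there is a number $\ell$ such that, with probability at least $1-\beta$,*

$$\sum_{i=j+1}^{I}\epsilon_{k_i}\le\ell\,\epsilon_{k_j}+(c+2)\,[f(x^0)-f(x^{k_I})]\tag{2}$$

*for every $I>j$ with $f(x^{k_I})>\sup_Af+\epsilon_{k_j}$. The choices of $j$ and $\ell$ do not depend on $f$ or on the thresholds. In particular, the method is globally convergent if $\epsilon_k\to0$ and $\sum_i\epsilon_{k_i}=\infty$.*

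PROOF. Let $E_i$ be the event that $|x^{k_i}|\le r_i/2$ and that $x^{k_i}+\eta^k\notin A$ for every $k$ in epoch $i$. Once $A\subset\{|z|\le r_i/2\}$, independence gives

$$P[E_i]\le\exp\bigl(-v(A)(k_{i+1}-k_i)p_i\bigr),$$

which is summable by $(A2)$. Hence for large $j$, with probability at least $1-\beta$, neither $E_i$ nor the $i$th event in $(A1)$ occurs for any $i\ge j$. Consider such a run, and let $I$ be as in the statement.

Let $m_i$ be the number of moves in epoch $i$. Let $H(x)$ be the least $h\ge0$ with $|x|\le r_h/2$, and put $\ell_i=\max\{H(x^{k_i})-i,0\}$. Since $|x^{k_j}|\le|x^0|+k_jr_{j+c}$, the number $\ell_j$ has a deterministic bound $\ell$. We claim that

$$1\le\ell_i-\ell_{i+1}+(c+2)m_i\qquad(j\le i<I).\tag{3}$$

Suppose that $m_i=0$. A sample in $A$ would have been accepted, and $E_i$ does not occur, so $|x^{k_i}|>r_i/2$. Thus $\ell_i\ge1$ and $\ell_{i+1}=\ell_i-1$.

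Suppose that $m_i\ge1$. A move of length at most $r_{i+c}$ changes $H$ to at most $\max\{H,i+c+1\}+1$. Hence

$$\ell_{i+1}\le\ell_i+c+m_i\le\ell_i-1+(c+2)m_i .$$

This proves (3).

Multiply (3) by $\epsilon_{k_{i+1}}$ and sum over $i$. The weights are nonincreasing and $\ell_i\ge0$, so the differences $\ell_i-\ell_{i+1}$ contribute at most $\ell\epsilon_{k_j}$. Each move in epoch $i$ lowers $f$ by at least $\epsilon_{k_{i+1}}$. This gives (2).

For the last assertion, suppose that $P[\lim f(x^k)>a']=2\beta>0$ for some real $a'>\alpha$. Take $a\in(\alpha,a')$, a bounded set $A\subset[f<a]$ of positive volume, and a large $j$ with $\epsilon_{k_j}<a'-a$. With positive probability (2) then holds for all $I$ and its right side stays bounded. This contradicts divergence. ∎

**Escape to infinity.** The counterexamples have a well in the open unit ball $B$ and slope gently outward elsewhere. Here $\nu_k$ may depend on the past. We also allow the two devices of the Basic Algorithm in [1]: a bias may be added to $\xi^k$, and the reversed point $2x^k-\xi^k$ may be tested, with the same threshold, after $\xi^k$ has been refused.

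Let $s_0\ge3$ and $\theta>1$. Let $\Phi$ be nondecreasing on $[s_0,\infty)$ with $\Phi(s)\ge\theta s$, and put $s_{i+1}=\Phi(s_i)$. We call $\{s_i\le|x|<s_{i+1}\}$ the $i$th *shell*. Let $t_0\le t_1\le\cdots$ be positive integers, and put $t_\infty=\infty$.

Let $\tau$ be the first step at which a point of $B$ is tested. Given the past, let $h_k$ be the probability that step $k$ tests a point of $B$, and let $g_k$ be the probability that $|\xi^k|\ge\Phi(|x^k|)$. We assume:

$(A3)$ *There is a constant $C$ such that, whenever $k\le\tau$ and $|x^k|\ge s_i$,*

$$h_k\le Cs_i^{-1/2}g_k\qquad\text{and}\qquad h_k\le Cs_i^{-1/2}/t_i .$$

LEMMA (ESCAPE). *Assume $(A3)$, and let $|x^0|\ge s_j$ and $j\le m\le\infty$. Suppose that outside $B$ the function $f$ is a nonincreasing function of $|x|$, and that*

$$f(x)-f(\xi)>\epsilon_{t_i}\quad\text{whenever } i<m,\ x\text{ is in shell }i,\ |\xi|\ge\Phi(|x|).\tag{4}$$

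*Then*

$$P[\tau<t_m]\le2C\sum_{i\ge j}s_i^{-1/2}.\tag{5}$$

*In particular, the method fails if $\sum_i\epsilon_{t_i}<\infty$.*

PROOF. Before time $\tau$, every move lowers $f$ and therefore increases $|x|$. We have

$$P[\tau<t_m]=E\sum_{k<t_m}1_{\{k\le\tau\}}h_k .$$

By the second inequality in $(A3)$, the steps $k<t_i$ taken from shell $i<m$ contribute at most $Cs_i^{-1/2}$. If $m$ is finite, the steps taken from $\{|x|\ge s_m\}$ likewise contribute at most $Cs_m^{-1/2}$.

Now consider the steps with $t_i\le k\le\tau$ taken from shell $i<m$. The event $|\xi^k|\ge\Phi(|x^k|)$ occurs at most once among them, because by (4) such a sample is accepted and it lies beyond the shell. The expected sum of the corresponding $g_k$ is therefore at most 1. By the first inequality in $(A3)$, these steps also contribute at most $Cs_i^{-1/2}$. This proves (5).

To construct $f$, take a nonincreasing $C^\infty$ function $\chi$ with $\chi=2$ on $[0,\theta^{-1/2}]$, $\chi(1)=1$, and $\chi=0$ on $[\theta^{1/2},\infty)$. For summable $\delta_i\ge0$ put

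$$F(x)=\sum_i\delta_i\,\chi(|x|/s_{i+1}).\tag{6}$$

On a bounded set all but finitely many terms are constant, so $F$ is $C^\infty$. It is constant on $B$, and $0\le F\le2\sum\delta_i$.

Let $x$ be in shell $i$ and $|\xi|\ge\Phi(|x|)$. If $|x|\le\theta^{-1/2}s_{i+1}$, the factor $\chi$ in the $i$th term falls from 2 to at most 1. Otherwise $|\xi|>\theta^{1/2}s_{i+1}$, and it falls from at least 1 to 0. In both cases $F(x)-F(\xi)\ge\delta_i$.

If $\sum\epsilon_{t_i}<\infty$, take $\delta_i=\epsilon_{t_i}+2^{-i}$. Subtract from $F$ a smooth bump supported in $B$, so as to create a unique minimum $-1$. Then (4) holds with $m=\infty$, and the right side of (5) tends to 0 as $j\to\infty$. ∎

We shall verify $(A3)$ for the following laws. Write $G(s)=\nu[|\eta|\ge s]$. Call $\nu$ *balanced*, with constant $K$, if it is invariant under $\eta\mapsto-\eta$ and

$$\nu(z+B)\le K\,|z|^{-1}G(|z|/2)\qquad\text{for }|z|\ge3.\tag{7}$$

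Two families are balanced, with $K$ depending only on $n$.

(i) *Rotation-invariant laws, when $n\ge2$.* The set $\{|\eta|\ge|z|/2\}$ contains at least $|z|$ disjoint rotated copies of $z+B$, so $K=1$ will do.

(ii) *Symmetric densities that are nonincreasing along rays from the origin.* For these, $\nu(tW)\ge t^n\nu(W)$ when $0<t\le1$. The sets $t(z+B)$ with $t=1-2l/|z|$, for integers $0\le l\le|z|/8$, are disjoint and lie in $\{|\eta|\ge|z|/2\}$. So $K=8(4/3)^n$ will do.

These families include all centered nondegenerate Gaussian laws and the uniform laws on centered balls, cubes and, for $n\ge2$, spheres.

Every symmetric law also satisfies

$$\nu\bigl[\,|y+\eta|^2\ge|y|^2+u^2\,\bigr]\ge\tfrac12G(u)\qquad(y\in R^n,\ u\ge0),\tag{8}$$

since the event contains all $\eta$ with $|\eta|\ge u$ and $y\cdot\eta\ge0$.

**Fixed step distributions.** Let the steps be independent with a common law $\nu$ of unbounded support. For $s\ge3$ define

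$$T(s)=\frac{\sqrt s}{G(s/2)},\qquad q(s)=\max\{u:G(u)\ge1/T(s)\},\qquad\Phi(s)=\max\{1.1\,s,\ q(s)\}.$$

The maximum defining $q$ exists because $G$ is left-continuous and tends to 0. All three functions are nondecreasing. Put $s_0=3$, $s_{i+1}=\Phi(s_i)$ and $t_i=\lfloor T(s_i)\rfloor$. We call $\{t_i\}$ the *clock* of $\nu$.

CONVERGENCE THEOREM (FIXED DISTRIBUTION).

(a) *Suppose that $\nu$ has a positive density which is a nonincreasing function of $|z|$. The method is globally convergent if $\sum_i\epsilon_{t_i}=\infty$, and it fails otherwise.*

(b) *For every balanced law $\nu$, the method fails if $\sum\epsilon_k/(k\sqrt{\ln k})<\infty$.*

PROOF. Let $\nu$ be balanced. If its support is bounded, the method fails for a distant $x^0$ and a function that is constant outside $B$. Assume then that the support is unbounded.

If $|x^k|=s\ge3$, then (7) gives $h_k\le Ks^{-1/2}/T(s)$. Apply (8) with $u=s/2$ if $\Phi(s)=1.1s$, and with $u=q(s)$ otherwise. In both cases $g_k\ge1/(2T(s))$. So $(A3)$ holds with $C=2K$, and the method fails when $\sum\epsilon_{t_i}<\infty$.

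Since $1.1^8>2$, we have $s_{i+9}/2>q(s_i)$. Hence

$$G(s_{i+9}/2)<1/T(s_i),\qquad T(s_{i+9})>\sqrt{s_{i+9}}\;T(s_i).\tag{9}$$

As $s_i\ge1.1^i$, it follows that $\liminf(\ln t_i)/i^2>0$. Together with (1), this proves (b).

It remains to prove convergence in (a). Put

$$r_i=s_{9i},\qquad T_i=T(r_i),\qquad d=2n+3,\qquad k_i=\lfloor T_{i+d}\rfloor=t_{9(i+d)} .$$

Then $r_{i+1}\ge2r_i$. By (9),

$$P\Bigl[\max_{k<k_{i+1}}|\eta^k|>r_{i+d+3}\Bigr]\le T_{i+d+1}\,G(r_{i+d+3}/2)\le\frac{T_{i+d+1}}{T_{i+d+2}}\le r_{i+d+2}^{-1/2}.$$

So $(A1)$ holds with $c=d+3$.

Again by (9), the annulus $\{r_{i+1}/2\le|z|<r_{i+2}/2\}$ has mass at least $(\sqrt{r_{i+1}}-1)/T_{i+1}\ge1/T_{i+1}$. Its volume is at most $r_{i+2}^n$. By monotonicity, the density on $\{|z|\le r_i\}$ is at least $p_i=1/(T_{i+1}r_{i+2}^n)$. Repeated use of (9) gives

$$k_{i+1}-k_i\ge T_{i+d}\ge T_{i+1}\,r_{i+2}^{\,n+1}.$$

Thus $(k_{i+1}-k_i)p_i\ge2^i$, which gives $(A2)$.

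The thresholds are monotone, so $\sum\epsilon_{t_i}=\infty$ implies $\sum\epsilon_{k_i}=\infty$. The Return Lemma now applies. ∎

COROLLARY. *With standard Gaussian steps, or with steps of density proportional to $(1+|z|^2)^{-(n+a)/2}$, $a>0$, the method is globally convergent if and only if*

$$\sum\epsilon_k/(k\ln k)=\infty .$$

*With steps of density proportional to $p(z)=\exp(-(\ln^+|z|)^2)$, it is globally convergent if and only if*

$$\sum\epsilon_k/(k\sqrt{\ln k})=\infty .$$

PROOF. By (1) it suffices to find the growth of the three clocks.

In the Gaussian case $\ln G(s)\sim-s^2/2$, so $\ln T(s)\sim s^2/8$ and $q(s)\sim s/2$. Eventually $s_{i+1}=1.1s_i$, and $\ln\ln t_i\asymp i$.

In the second case $\ln G(s)\sim-a\ln s$, so $\ln T(s)\sim(a+\frac12)\ln s$ and $\ln q(s)\sim(1+\frac1{2a})\ln s$. Again $\ln\ln t_i\asymp i$.

In the third case $\ln G(s)\sim-\ln^2s$. Moreover $p(2z)\le p(z)/|z|$ for $|z|\ge1$, so for large $s$

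$$G(s)\le2^{n+1}G(s/2)/s<1/T(s).$$

Hence $q(s)<s$. Eventually $s_{i+1}=1.1s_i$, and $\ln t_i\asymp i^2$. ∎

Thus Matyas' method converges with thresholds $1/\ln\ln k$ and fails with any higher power of them. Cauchy steps ($a=1$), which are often recommended for global search, for instance in [3], bring no improvement here. A light tail makes the return from a distant point too unlikely. A heavy tail lets a single accepted step carry the run too far. The log-normal tail lies between the two, and by part (b) it works for every threshold sequence for which any fixed balanced law works.

The closest earlier results are those of Matyas [2] and of Solis and Wets [1] for a constant threshold. Baba, Shoman and Sawaragi [4] dispense with the threshold when the feasible set is bounded. Sufficient decrease conditions are used in [5] to obtain stationarity. Thresholds are used in [6] against measurement noise, with sampling laws that do not follow the iterate. In form, our criteria resemble Hajek's series test for cooling schedules [7]. We know of no earlier necessary and sufficient condition on Matyas' threshold.

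**Variable step distributions.** We now let $\nu_k$ vary. In the Basic Algorithm of [1] the sample is $\xi^k=x^k+b^k+\eta^k$, where $b^0=0$ and

$$b^{k+1}=\begin{cases}0.2\,b^k+0.4(x^{k+1}-x^k)&\text{after a direct move,}\\ b^k+0.4(x^{k+1}-x^k)&\text{after a reversed move,}\\ 0.5\,b^k&\text{otherwise.}\end{cases}$$

CONVERGENCE THEOREM (VARIABLE DISTRIBUTION).

(a) *Let $0<\gamma<1/n$, and let the steps $\eta^k$ of the threshold algorithm be independent and uniform on $[-(k+1)^\gamma,(k+1)^\gamma]^n$. If $\sum\epsilon_k/k=\infty$, the method is globally convergent.*

(b) *Let the conditional laws $\nu_k$ depend on the past in any way, provided that they are balanced with a common constant $K$. If $\sum\epsilon_k/k<\infty$, the method fails. This holds with or without reversals, and with or without the above bias.*

PROOF. (a) Take $k_i=\lceil2^{i/\gamma}\rceil$ and $r_i=2^i$. In epoch $i$ the half-side of the cube lies between $2^i$ and $2^{i+2}$. So $(A1)$ holds with $c=n+2$. Since $1/\gamma>n$, $(A2)$ holds with $p_i=2^{-n(i+3)}$. Apply (1) and the Return Lemma.

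(b) Consider a run as in the Escape Lemma, so that $|x^k|$ is nondecreasing up to time $\tau$. We first show that for each $k\le\tau$ there is a $w\in[0,0.4]$ with

$$|b^k-wx^k|\le w|x^k|.\tag{10}$$

This holds with $w=0$ when $b^k=0$. When there is no move, replace $w$ by $w/2$. After a move, $b^{k+1}=ab^k+0.4(x^{k+1}-x^k)$ with $0\le a\le1$, and

$$|b^{k+1}-0.4x^{k+1}|=|a(b^k-wx^k)-(0.4-aw)x^k|\le0.4|x^k|\le0.4|x^{k+1}| .$$

So (10) holds by induction.

Put $s=|x^k|$. By (10), the centers of the direct and reversed samples satisfy $|x^k+b^k|\ge s$ and $|x^k-b^k|\ge s/5$. Let $G_k$ be the tail function of $\nu_k$, and take $s_0=15$ and $\Phi(s)=\sqrt{1.01}\,s$. By (7) and (8),

$$h_k\le6Ks^{-1}G_k(s/10),\qquad g_k\ge\tfrac12G_k(s/10).$$

So $(A3)$ holds with $C=12K$ and $t_i=\lfloor\sqrt{s_i}\rfloor$. Since $\ln t_i\asymp i$, the assertion follows from (1) and the Escape Lemma. ∎

To make their Algorithm 1 a global method, Solis and Wets keep its variance away from zero and center the sample at the projection of $x^k$ on a fixed compact set. Part (b) with $\epsilon_k=0$ shows that no rule for the variance, or for the whole covariance matrix, can replace that projection.

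The failure differs from the one found by Rudolph [8], which is caused by shrinking steps; here the steps may grow as they please. Glasmachers [9] excludes escape by assuming a compact level set. He [10] allows unbounded level sets and notes that the iterates can drift to infinity. For general smooth functions both obtain stationarity rather than global optimality.

**Rates of convergence.** The step count derived in [1] requires a uniform lower bound on the probability of sampling the optimality region. We now obtain counts without assuming such a bound.

Let the threshold be a constant $\epsilon'$. Consider all continuous $f:R^n\to[0,1]$ that vanish on $A=\{|x|\le\frac12\}$. Let $N(\epsilon')$ be the least $N$ such that $P[f(x^N)\le\epsilon']\ge\frac12$ for all of them. The starting point is fixed, with $|x^0|$ larger than a constant that depends only on $n$ and on the step laws.

RATE THEOREM. *As $\epsilon'\to0$:*

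(a) *For standard Gaussian steps, $\ln N(\epsilon')\asymp4^{1/\epsilon'}$.*

(b) *For the log-normal law of the Corollary, $\ln N(\epsilon')\asymp1/\epsilon'^2$. No fixed balanced law gives a smaller order.*

(c) *For the growing cubes, $\ln N(\epsilon')\asymp1/\epsilon'$. No rule that uses balanced laws with a common constant gives a smaller order.*

PROOF. We begin with (b) and (c). With $\beta=\frac12$, inequality (2) shows that $N(\epsilon')\le k_I$ as soon as $I>j+\ell+(c+2)/\epsilon'$. Since $\ln k_I\asymp I^2$ in case (b) and $\ln k_I\asymp I$ in case (c), the upper bounds follow.

For the lower bounds, let $m=\lfloor1/(8\epsilon')\rfloor$. In (6) take $\delta_i=2\epsilon'$ for $i<m$ and $\delta_i=0$ afterward. Put $f=\frac12+F$ outside $B$, and extend it continuously, with values in $[0,1]$, so that it vanishes on $A$. For large $|x^0|$ the bound (5) is less than $\frac12$, so $N(\epsilon')>t_m$. We have seen that $\ln t_m$ is at least of order $m^2$ for a fixed balanced law, and of order $m$ in the variable case. A fixed law of bounded support has $N(\epsilon')=\infty$.

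For the lower bound in (a), take $s_0=|x^0|\ge4$ and $\Phi(s)=2s-2$, so that $s_i=2+2^i(s_0-2)$. When $|x^k|=s$, the Gaussian density and the one-dimensional Gaussian tail give

$$h_k\le e^{-(s-1)^2/2},\qquad g_k\ge c_1s^{-1}e^{-(s-2)^2/2},$$

with an absolute constant $c_1>0$. So $(A3)$ holds with $t_i=\lfloor\exp(s_i^2/4)\rfloor$ and an absolute constant $C$.

Let $m=\lfloor1/\epsilon'\rfloor-4$. Put $f=1$ for $1\le|x|\le s_0$ and

$$f(x)=1-\epsilon'(1+\epsilon')\log_2\frac{|x|-2}{s_0-2}\qquad(s_0\le|x|\le s_{m+1}).$$

Keep $f$ constant beyond $s_{m+1}$, and extend it into $B$ as before. Then (4) holds, and $f\ge2\epsilon'$ outside $B$. For large $s_0$ we get $N(\epsilon')>t_m$, and $\ln t_m\asymp4^{1/\epsilon'}$.

For the upper bound in (a), put $u_i=\sqrt{2i\ln2}$. Consider two events for each $i$:

* some step with $k<2^{i+1}$ is longer than $u_i+1$;
* $|x^{2^i}|\le u_i-2$, and $x^{2^i}+\eta^k\notin A$ for all $2^i\le k<2^{i+1}$.

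Their probabilities are at most $c_2u_i^ne^{-u_i}$ and $\exp(-c_3e^{u_i})$, with positive constants depending only on $n$. Both bounds are summable. Choose $i_0$ such that $|x^0|\le u_{i_0}-2$ and, with probability at least $\frac12$, neither event occurs for any $i\ge i_0$. Consider such a run.

Let $i_{m+1}$ be the least $i$ with $u_i\ge2u_{i_m}+1$. Suppose that the first $m$ moves are made before step $2^{i_m}$ and lead to a point $x$ with $|x|\le u_{i_m}-2$. This is true for $m=0$. If $f(x)>\epsilon'$, the next move is made before step $2^{i_m+1}$. It leads to a point of norm at most $2u_{i_m}-1\le u_{i_{m+1}}-2$, so the supposition carries over to $m+1$.

There can be at most $m=\lfloor1/\epsilon'\rfloor$ moves, so $N(\epsilon')\le2^{i_m}$ for this $m$. Finally, $u_{i_{m+1}}\le2u_{i_m}+2$, and therefore $\ln2^{i_m}=u_{i_m}^2/2=O(4^m)$. ∎

These are worst-case counts for sampling that follows the iterate. A method that keeps drawing some of its samples from one fixed positive density avoids them.

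**One-sided steps.** The negative results assume balanced steps. Some restriction on the steps is necessary, at least on the line.

CONVERGENCE THEOREM (NO THRESHOLD). *Let $n=1$ and $\epsilon_k=0$. There is a deterministic sequence $\{\eta^k\}$ such that $f(x^k)\to\inf f$ for every continuous $f$ and every $x^0$.*

PROOF. Fix an integer $M\ge1$. Let $W_0$ be the empty list of steps. Let $W_d$ consist of $M$ identical *rounds*, each made of $W_{d-1}$ followed by the step $d$. We claim that a run with the steps $W_M$, started at $x$, ends with a value at most $f(x+m)$ for each $m=1,\dots,M$.

Suppose instead that $z=x+m$ has a value below the final one. Then $f(z)$ is below every value in the run, so $z$ is never tested. Call $y$ *admissible* if $z-y\in\{1,\dots,M\}$. We show by induction on $d$ that every copy of $W_d$ in the run which begins at an admissible point ends at an admissible point $y$ with $z-y>d$.

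This is clear for $d=0$. In a round of $W_d$, the list $W_{d-1}$ ends with $z-y\ge d$. The point $y+d$ is tested next and is not $z$, so it lies to the left of $z$. The current point therefore remains admissible. Each move lowers $z-y$, so one of the $M$ rounds contains no move. In that round all the steps $1,\dots,d$ are refused, and they are refused again in the later rounds. Hence $z-y>d$ at the end of $W_d$.

For $d=M$ this contradicts admissibility, which proves the claim.

Now form the sequence in stages. Stage $j$ consists of the list $W_M$ for $M=M_j$, multiplied by $(-1)^j/j$. Choose $M_j$ so that $M_j/j$ is at least $j$ plus the total length of all earlier steps.

Fix $z\in R$ and $j\ge|z-x^0|$. Stage $j$ begins within distance $M_j/j$ of $z$, and the same holds for stage $j+1$ with its own bound. If the steps of stage $j$ point away from $z$, the run stays on the same side of $z$, so the steps of stage $j+1$ point toward it. By the claim, one of these two stages ends with a value at most $f(z')$ for some $z'$ with $|z'-z|\le1/j$. Letting $j\to\infty$ gives $\lim f(x^k)\le f(z)$. ∎

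Fixed instruction lists that must succeed in every environment also occur in the study of blind robots in mazes [11]. We have not determined whether some prescribed sequence of steps, deterministic or random, can dispense with the threshold when $n\ge2$.

**References**

[1] Solis, F. J. and Wets, R. J-B. (1981). Minimization by Random Search Techniques. *Math. Oper. Res.* **6** 19–30.

[2] Matyas, J. (1965). Random Optimization. *Automat. Remote Control* **26** 246–253.

[3] Szu, H. and Hartley, R. (1987). Fast Simulated Annealing. *Phys. Lett. A* **122** 157–162.

[4] Baba, N., Shoman, T. and Sawaragi, Y. (1977). A Modified Convergence Theorem for a Random Optimization Algorithm. *Information Sci.* **13**.

[5] Diouane, Y., Gratton, S. and Vicente, L. N. (2015). Globally Convergent Evolution Strategies. *Math. Programming* **152** 467–490.

[6] Zhou, Z. and Jiang, X. (2026). Blind Random Search with Noisy Loss Measurements: Averaging, Thresholding, and Almost Sure Convergence. arXiv:2609.04636.

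[7] Hajek, B. (1988). Cooling Schedules for Optimal Annealing. *Math. Oper. Res.* **13** 311–329.

[8] Rudolph, G. (2001). Self-Adaptive Mutations May Lead to Premature Convergence. *IEEE Trans. Evolutionary Computation* **5** 410–414.

[9] Glasmachers, T. (2020). Global Convergence of the (1+1) Evolution Strategy to a Critical Point. *Evolutionary Computation* **28** 27–53.

[10] He, X. (2026). On the Convergence of the (1+1) Evolution Strategy with 1/5 Success Rule for Smooth Nonconvex Optimization. arXiv:2612.24510.

[11] David, S. and Tiba, M. (2018). Solvability of Mazes by Blind Robots. Preprint.
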